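\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,float}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{assmp}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\LF}{L^2_{\mathbb{F}}}
\newcommand{\SF}{S^2_{\mathbb{F}}}

\begin{document}
\title{A short proof of the equilibrium classification in competitive mean-variance portfolio selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

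\begin{abstract}
We revisit the game of Shao, Xu and Zhang, in which $n$ precommitted mean-variance agents each trade their own stock and compare their wealth with that of the others. The market is driven by one Brownian motion, its coefficients are random and bounded, and the volatilities are bounded away from zero. We use centered terminal wealth as the decision variable. One completion of the square then turns the Nash conditions into $n$ linear equations with constant coefficients. This gives a short proof of the classification of equilibria, in a sharper form: (i) if some competition weight is below one, there is exactly one equilibrium; (ii) if all weights equal one and the normalized state price densities, weighted by the risk tolerances, add up to a constant, there are infinitely many; (iii) otherwise there is none. It also follows that in case (i) the nonstandard linear backward stochastic differential equation associated with the game is uniquely solvable on every finite horizon.
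\end{abstract}

\noindent\textbf{Keywords:} relative performance, mean-variance, Nash equilibrium, martingale method.

\section{Introduction}

In the mean-variance (MV) model of Markowitz \cite{M}, an investor weighs the expectation of her terminal wealth against its variance. When she measures this wealth against that of her peers, her best portfolio depends on theirs, and portfolio selection becomes a game. This paper concerns the MV game introduced by Shao, Xu, and Zhang \cite{SXZ}, in which the market coefficients are random, the agents face different Sharpe ratios, and every agent commits to a strategy at time zero.

There are two classical routes to the continuous-time MV problem of a single agent. Zhou and Li \cite{ZL} treated it by stochastic linear-quadratic (LQ) control, and Lim and Zhou \cite{LimZ} extended this treatment to random coefficients by means of backward stochastic differential equations (BSDEs). The other route is the martingale method of Pliska \cite{P}, Karatzas, Lehoczky, and Shreve \cite{KLS}, and Cox and Huang \cite{CH}, in which one first chooses a terminal wealth and then replicates it. Bielecki, Jin, Pliska, and Zhou \cite{BJPZ} applied it to MV problems with random coefficients.

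For games with relative performance concerns, Espinosa and Touzi \cite{ET} studied both complete markets and constrained portfolios. Lacker and Zariphopoulou \cite{LZ} found constant equilibria for agents who specialize in different stocks, and Wang, Xu, and Zhang \cite{WXZ} treated a common stock with random coefficients. The method closest to ours is that of B\"auerle and G\"oll \cite{BG}. They let each agent hedge the wealth of her competitors, which reduces the game to single-agent problems and a linear system, and they point out that MV criteria can be handled in this way \cite[Remark 3.4]{BG}. Their argument requires a market common to all agents, so that the price of the hedge does not depend on the competitors' strategies.

That property fails when the Sharpe ratios differ. Shao, Xu, and Zhang \cite{SXZ} follow the LQ route, through a stochastic Riccati equation, a feasibility condition, and Lagrange duality. Their main result classifies the equilibria according to a number $\Psi\in[0,1]$, which equals one exactly when all competition weights equal one. For $\Psi<1$, they match the equilibria with the solutions of a BSDE
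\[
\mathrm{d}\tilde h=-\big[A\tilde h+B\tilde\eta+C\tilde h(0)+F\big]\dd t+\tilde\eta\dd W,\qquad \tilde h(T)=0,
\]
and these with the solutions of a linear system $(I_n-K)v=D$. This leaves one, infinitely many, or no equilibria as possibilities \cite[Theorems 4.1 and 4.2]{SXZ}. They prove uniqueness for short horizons, for a common Sharpe ratio, and for deterministic coefficients \cite[Remark 4.1, Theorems 4.3 and 4.4]{SXZ}. For $\Psi=1$, they obtain existence criteria in the last two settings \cite[Theorems 4.5 and 4.6]{SXZ} and list the general case as open. We know of no other proof of this classification.

Our proof rests on one observation. The price of the hedge does depend on the competitors' strategies, but it only shifts the optimal terminal wealth of an MV agent by a constant. It therefore disappears when terminal wealths are centered, and the centered wealths solve a linear system whose matrix involves only the competition weights. The whole argument consists of Lemma~\ref{lem:rep}, Theorem~\ref{thm:best}, and Theorem~\ref{thm:main}. Its only substantial input is the replication of square integrable claims. It needs no Riccati equation, BMO martingale, Lagrange multiplier, or coupled BSDE.

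The conclusion is also stronger. For $\Psi<1$ the equilibrium always exists and is unique, and for $\Psi=1$ one criterion decides existence for all coefficients allowed by the model. We then derive Theorems 4.1--4.6 and 5.1 of \cite{SXZ} from it, and find that $I_n-K$ is never singular. The single-agent step is the classical martingale method, and the elimination that solves the linear system appears in \cite{LZ,BG,SXZ}. Our contribution is to apply them to centered terminal wealths, and the consequences just described.

Section~\ref{sec:model} sets up the game, and Section~\ref{sec:single} finds the best response of one agent. Section~\ref{sec:nash} proves the classification and recovers the statements of \cite{SXZ}. Two examples are given in Section~\ref{sec:ex}, and the results are tabulated in Section~\ref{sec:concl}. Appendix~\ref{app} matches our formulas with those of \cite{SXZ}.

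\section{Problem Formulation}\label{sec:model}

Fix $T>0$ and a one-dimensional Brownian motion $W$ with augmented natural filtration $\mathbb{F}=\{\mathcal{F}_t\}_{t\in[0,T]}$. All processes are progressively measurable. Random variables that agree a.s.\ are identified, and so are strategies that agree $\mathrm{d}t\otimes\mathrm{d}\mathbb{P}$-a.e. We use the following spaces, with the same symbols for their vector and matrix versions:
\[
\begin{array}{rl}
L^2_T: & \text{square integrable $\mathcal{F}_T$-measurable random variables;}\\
L^2_0: & \text{elements of $L^2_T$ with mean zero;}\\
\LF: & \text{processes $v$ with } \E\int_0^T|v(t)|^2\dd t<\infty;\\
\SF: & \text{continuous processes $v$ with } \E\sup_{t\le T}|v(t)|^2<\infty.
\end{array}
\]

There are $n\ge2$ agents. Agent $i$ trades a bond with interest rate $r$ and a stock with appreciation rate $\mu_i$ and volatility $\sigma_i$. Throughout the paper, the processes $r,\mu_i,\sigma_i$ are bounded and $\sigma_i$ is bounded below by a positive constant. The Sharpe ratio $\rho_i\triangleq(\mu_i-r)/\sigma_i$ is then bounded. A strategy of agent $i$ is the amount $\pi_i\in\mathcal{U}\triangleq\LF$ that she holds in her stock, and her wealth solves
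\begin{equation}\label{wealth}
\mathrm{d}X_i=(rX_i+\rho_i\sigma_i\pi_i)\dd t+\sigma_i\pi_i\dd W,\qquad X_i(0)=x_i\in\R.
\end{equation}

For any $n$-tuple $y$, write $\hat y_i\triangleq\frac1{n-1}\sum_{k\ne i}y_k$ and $\bar y\triangleq\frac1n\sum_k y_k$. Agent $i$ has a competition weight $\theta_i\in[0,1]$ and a risk aversion $\gamma_i>0$. Her relative wealth is $Z_i\triangleq X_i-\theta_i\hat X_i$, with initial value $z_i\triangleq x_i-\theta_i\hat x_i$, and her objective is
\begin{equation}\label{objective}
\hat J_i(\pi_1,\dots,\pi_n)\triangleq\E[Z_i(T)]-\frac{\gamma_i}{2}\Var[Z_i(T)].
\end{equation}

\begin{defn}
A strategy $\pi_i\in\mathcal{U}$ is a \emph{best response} to $(\pi_k)_{k\ne i}$ if it maximizes $\hat J_i$ over $\mathcal{U}$ with these processes held fixed. A profile $\boldsymbol\pi\in\mathcal{U}^n$ is a \emph{Nash equilibrium} if every component is a best response to the others.
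\end{defn}

\begin{remark}
This is the game of \cite[Section 2]{SXZ}. That paper also assumes $r,\mu_i\ge0$, $\rho_i\not\equiv0$, and a feasibility condition, none of which our main theorem needs. As noted there, using $\bar X$ instead of $\hat X_i$ as the benchmark gives the game \eqref{objective} with parameters $\frac{(n-1)\theta_i}{n-\theta_i}$ and $(1-\frac{\theta_i}{n})\gamma_i$.
\end{remark}

Besides It\^o's formula, we use two standard facts. First, a linear SDE with bounded coefficients, inhomogeneous terms in $\LF$, and a deterministic initial value has a unique solution, which lies in $\SF$. Second, if $A,B$ are bounded matrix processes, $F\in\LF$, and $\zeta\in L^2_T$, then
\begin{equation}\label{PP}
\mathrm{d}Y=-(AY+BV+F)\dd t+V\dd W,\qquad Y(T)=\zeta,
\end{equation}
has a unique solution $(Y,V)\in\SF\times\LF$; see Pardoux and Peng \cite{PP}. Solutions of BSDEs are always understood in this space.

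\section{Solution of the MV Problem for One Agent}\label{sec:single}

The state price density of agent $i$ is
\[
H_i(t)\triangleq\exp\Big(-\int_0^t\rho_i\dd W-\int_0^t\big(r+\tfrac12\rho_i^2\big)\dd s\Big).
\]
It solves $\mathrm{d}H_i=-H_i(r\dd t+\rho_i\dd W)$, so it lies in $\SF$. Put
\[
m_i\triangleq\E[H_i(T)]>0,\qquad \xi_i\triangleq\frac{H_i(T)}{m_i},\qquad g_i\triangleq\frac{1-\xi_i}{\gamma_i}\in L^2_0 .
\]
We describe a strategy by its centered terminal wealth
\[
U_i\triangleq X_i(T)-\E[X_i(T)].
\]
The following form of market completeness says that $U_i$ can be chosen freely.

\begin{lemma}\label{lem:rep}
The map $\pi_i\mapsto U_i$ is a bijection from $\mathcal{U}$ onto $L^2_0$. Moreover, every $\pi_i\in\mathcal{U}$ satisfies $\E[\xi_iX_i(T)]=x_i/m_i$, and hence
\begin{equation}\label{recover}
X_i(T)=\frac{x_i}{m_i}+U_i-\E[\xi_iU_i].
\end{equation}
\end{lemma}

\begin{proof}
For $\zeta\in L^2_T$, let $(Y_i^\zeta,V_i^\zeta)$ be the unique solution of
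\begin{equation}\label{price}
\mathrm{d}Y=(rY+\rho_iV)\dd t+V\dd W,\qquad Y(T)=\zeta.
\end{equation}
Then $\mathrm{d}(H_iY_i^\zeta)=H_i(V_i^\zeta-\rho_iY_i^\zeta)\dd W$. Both factors of $H_iY_i^\zeta$ lie in $\SF$, so this local martingale has an integrable supremum and is a martingale. In particular,
\begin{equation}\label{price0}
Y_i^\zeta(0)=m_i\E[\xi_i\zeta].
\end{equation}
Equation \eqref{wealth} says that $(X_i,\sigma_i\pi_i)$ solves \eqref{price} for $\zeta=X_i(T)$ and that $X_i(0)=x_i$. Thus $\pi_i\mapsto X_i(T)$ is a bijection from $\mathcal{U}$ onto the hyperplane $\{\zeta\in L^2_T:\E[\xi_i\zeta]=x_i/m_i\}$, with inverse $\zeta\mapsto V_i^\zeta/\sigma_i$. Since $\E[\xi_i]=1$, for each $U\in L^2_0$ exactly one constant $c$ puts $U+c$ in this hyperplane, namely $c=x_i/m_i-\E[\xi_iU]$.
\end{proof}

\begin{thm}\label{thm:best}
Fix $\pi_k\in\mathcal{U}$ for $k\ne i$. Agent $i$ has exactly one best response, and it is characterized by
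\begin{equation}\label{best}
U_i-\theta_i\hat U_i=g_i .
\end{equation}
Equivalently, $Z_i(T)+\xi_i/\gamma_i$ is a.s.\ constant.
\end{thm}

\begin{proof}
Write $Z=Z_i(T)$, so that $Z-\E[Z]=U_i-\theta_i\hat U_i$. Since $\E[\xi_i]=1$, we have
\[
\E[Z]=\E[\xi_iZ]+\gamma_i\E\big[g_i(Z-\E[Z])\big].
\]
Inserting this in \eqref{objective} and completing the square gives
\[
\hat J_i=\E[\xi_iZ]+\frac{\gamma_i}{2}\E[g_i^2]-\frac{\gamma_i}{2}\E\big[(U_i-\theta_i\hat U_i-g_i)^2\big].
\]
By Lemma~\ref{lem:rep}, the term $\E[\xi_iZ]=x_i/m_i-\theta_i\E[\xi_i\hat X_i(T)]$ does not depend on $\pi_i$, and exactly one $\pi_i\in\mathcal{U}$ makes the last term vanish.
\end{proof}

\section{Finding the Nash Equilibria}\label{sec:nash}

Define
\[
a_i\triangleq\frac{\theta_i}{n-1+\theta_i}\in\Big[0,\frac1n\Big],\qquad \Psi\triangleq\sum_{i=1}^na_i\in[0,1].
\]
Then $\Psi=1$ if and only if $\theta_1=\dots=\theta_n=1$. Following \cite{SXZ}, we call $\Psi<1$ the usual case and $\Psi=1$ the marginal case. In the usual case, let $N$ be the matrix with entries
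\[
N_{ij}\triangleq(1-a_j)\Big(\delta_{ij}+\frac{a_i}{1-\Psi}\Big),
\]
where $\delta_{ij}$ is the Kronecker symbol. In the marginal case, the deciding condition is
\begin{equation}\label{balance}
\sum_{i=1}^n\frac{\xi_i}{\gamma_i}=\sum_{i=1}^n\frac1{\gamma_i}\quad\text{a.s.}
\end{equation}
Because $\E[\xi_i]=1$, it holds if and only if its left side is a.s.\ constant.

\begin{thm}\label{thm:main}
For the game of Section~\ref{sec:model}, with any horizon $T>0$, the Nash equilibria are classified as follows.
\begin{enumerate}
\item Unique equilibrium: If $\Psi<1$, there is exactly one equilibrium. Its terminal wealths are
\begin{equation}\label{Xusual}
X_i^*(T)=\frac{x_i}{m_i}+\sum_{j=1}^n\frac{N_{ij}}{\gamma_j}\big(\E[\xi_i\xi_j]-\xi_j\big).
\end{equation}
\item Infinitely many equilibria: If $\Psi=1$ and \eqref{balance} holds, the equilibria correspond one-to-one to the elements $\kappa\in L^2_0$, through
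\begin{equation}\label{Xmarg}
X_i^*(T)=\frac{x_i}{m_i}+\frac{\kappa-\E[\xi_i\kappa]}{n}+\frac{n-1}{n\gamma_i}\big(\E[\xi_i^2]-\xi_i\big).
\end{equation}
\item No equilibrium: If $\Psi=1$ and \eqref{balance} fails, there is none.
\end{enumerate}
In the first two cases, $\pi_i^*$ is the replicating portfolio $V_i^{X_i^*(T)}/\sigma_i$.
\end{thm}

\begin{proof}
By Lemma~\ref{lem:rep} and Theorem~\ref{thm:best}, the equilibria correspond one-to-one to the tuples $U\in(L^2_0)^n$ that satisfy \eqref{best} for every $i$. With $\kappa=\sum_kU_k$, we have $\hat U_i=(\kappa-U_i)/(n-1)$, and \eqref{best} reads
\begin{equation}\label{elim1}
U_i=a_i\kappa+(1-a_i)g_i .
\end{equation}
Summing over $i$ gives
\begin{equation}\label{elim2}
(1-\Psi)\kappa=\sum_{j=1}^n(1-a_j)g_j .
\end{equation}
Conversely, if $\kappa\in L^2_0$ solves \eqref{elim2} and $U$ is defined by \eqref{elim1}, then $\sum_kU_k=\kappa$, so \eqref{best} holds. The equilibria therefore correspond one-to-one to the solutions $\kappa\in L^2_0$ of \eqref{elim2}.

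If $\Psi<1$, there is exactly one solution, and \eqref{elim1} becomes $U=Ng$. If $\Psi=1$, then every $a_j$ equals $1/n$, and \eqref{elim2} says that $\sum_jg_j=0$. This is \eqref{balance}, and it places no restriction on $\kappa$. Formulas \eqref{Xusual} and \eqref{Xmarg} follow from \eqref{recover}, because $g_j-\E[\xi_ig_j]=(\E[\xi_i\xi_j]-\xi_j)/\gamma_j$.
\end{proof}

The classification is now proved. The rest of this section recovers the form in which it is stated in \cite{SXZ}. For this we express \eqref{best} in terms of the processes $u_i\triangleq\sigma_i\pi_i$. Using \eqref{price} with $\zeta=1$ and $\zeta=\xi_i$, set
\begin{equation}\label{cf}
R_{ik}\triangleq\frac{\theta_i(\rho_k-\rho_i)}{n-1},\qquad
c_i\triangleq-\frac{V_i^1}{m_i},\qquad
f_i\triangleq\frac{V_i^{\xi_i}}{\gamma_i}-\Big(\frac{z_i}{m_i}+\frac{\E[\xi_i^2]}{\gamma_i}\Big)V_i^1 .
\end{equation}
The matrix $R$ is bounded, and $c_i,f_i\in\LF$. Appendix~\ref{app} checks that $c_i$ and $f_i$ are the processes so named in \cite{SXZ}.

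\begin{lemma}\label{lem:trans}
Let $\boldsymbol\pi\in\mathcal{U}^n$, and let $(\tilde h_i,\tilde\eta_i)$ be the unique solution of
\begin{equation}\label{aux}
\mathrm{d}\tilde h_i=\big[r\tilde h_i+\rho_i\tilde\eta_i+(Ru)_i\big]\dd t+\tilde\eta_i\dd W,\qquad\tilde h_i(T)=0 .
\end{equation}
Then $\pi_i$ is a best response if and only if
\begin{equation}\label{phi}
u_i-\theta_i\hat u_i=-\phi_i,\qquad\text{where }\ \phi_i\triangleq\tilde\eta_i+c_i\tilde h_i(0)+f_i .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{wealth},
\[
\mathrm{d}Z_i=\big[rZ_i+\rho_i(u_i-\theta_i\hat u_i)-(Ru)_i\big]\dd t+(u_i-\theta_i\hat u_i)\dd W .
\]
So $(Z_i+\tilde h_i,\;u_i-\theta_i\hat u_i+\tilde\eta_i)$ solves \eqref{price} with terminal value $Z_i(T)$. Put
\[
b_i\triangleq\frac{z_i+\tilde h_i(0)}{m_i}+\frac{\E[\xi_i^2]}{\gamma_i},\qquad \zeta\triangleq Z_i(T)+\frac{\xi_i}{\gamma_i}-b_i .
\]
The solution of \eqref{price} is linear in its terminal value, so
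\begin{equation}\label{YV}
Y_i^\zeta=Z_i+\tilde h_i+\frac{Y_i^{\xi_i}}{\gamma_i}-b_iY_i^1,\qquad V_i^\zeta=u_i-\theta_i\hat u_i+\phi_i .
\end{equation}
By \eqref{price0} and the choice of $b_i$, we have $m_i\E[\xi_i\zeta]=Y_i^\zeta(0)=0$. Hence $\zeta$ is constant only if it is zero, and Theorem~\ref{thm:best} shows that $\pi_i$ is a best response if and only if $\zeta=0$. If $\zeta=0$, then $V_i^\zeta=0$ by uniqueness. If $V_i^\zeta=0$, then $\mathrm{d}Y_i^\zeta=rY_i^\zeta\dd t$ with $Y_i^\zeta(0)=0$, so $\zeta=0$.
\end{proof}

\subsection{The usual case}

Let $\Psi<1$. The elimination \eqref{elim1}--\eqref{elim2} is purely algebraic, so it also shows that the $n$ equations \eqref{phi} are equivalent to $u=-N\phi$. Substituting this into \eqref{aux} gives the $\R^n$-valued BSDE
\begin{equation}\label{bsde}
\mathrm{d}\tilde h=-\big[A\tilde h+B\tilde\eta+C\tilde h(0)+F\big]\dd t+\tilde\eta\dd W,\qquad\tilde h(T)=0,
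\end{equation}
where
\[
A\triangleq-rI_n,\qquad B\triangleq RN-\diag(\rho_1,\dots,\rho_n),\qquad C\triangleq RN\diag(c_1,\dots,c_n),\qquad F\triangleq RNf .
\]
This is BSDE (4.6) of \cite{SXZ}, with one misprint corrected (see Appendix~\ref{app}). Let $\Gamma$ solve $\mathrm{d}\Gamma=\Gamma(A\dd t+B\dd W)$ with $\Gamma(0)=I_n$, and put
\[
K\triangleq\E\int_0^T\Gamma C\dd t,\qquad D\triangleq\E\int_0^T\Gamma F\dd t .
\]

\begin{thm}\label{thm:bsde}
Let $\Psi<1$ and $T>0$.
\begin{enumerate}
\item The formula $u=-N\phi$ is a bijection from the solutions of \eqref{bsde} onto the Nash equilibria.
\item The map $(\tilde h,\tilde\eta)\mapsto\tilde h(0)$ is a bijection from the solutions of \eqref{bsde} onto the solutions $v\in\R^n$ of $(I_n-K)v=D$.
\item The matrix $I_n-K$ is invertible. BSDE \eqref{bsde} has exactly one solution, and its initial value is $(I_n-K)^{-1}D$.
\end{enumerate}
\end{thm}

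\begin{proof}
Step 1. By Lemma~\ref{lem:trans}, the equilibria correspond one-to-one to the triples $(u,\tilde h,\tilde\eta)\in\LF\times\SF\times\LF$ that satisfy \eqref{aux} for all $i$ and $u=-N\phi$. The last equation determines $u\in\LF$ from $(\tilde h,\tilde\eta)$ and turns \eqref{aux} into \eqref{bsde}. This proves the first claim.

Step 2. We use the standard duality computation, as in \cite{SXZ}. Replace $\tilde h(0)$ in the driver of \eqref{bsde} by $v\in\R^n$. The resulting equation has the form \eqref{PP}, so it has a unique solution $(h^v,\eta^v)$. By It\^o's formula,
\[
\mathrm{d}(\Gamma h^v)=-\Gamma(Cv+F)\dd t+\Gamma(Bh^v+\eta^v)\dd W .
\]
Since $\Gamma,h^v\in\SF$ and $C,F\in\LF$, the local martingale $\Gamma h^v+\int_0^\cdot\Gamma(Cv+F)\dd t$ has an integrable supremum. Taking expectations gives $h^v(0)=Kv+D$. The solutions of \eqref{bsde} are exactly the pairs $(h^v,\eta^v)$ with $h^v(0)=v$, which proves the second claim.

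Step 3. By Theorem~\ref{thm:main} and the first two claims, the square system $(I_n-K)v=D$ has exactly one solution. Its matrix is therefore invertible.
\end{proof}

\begin{remark}
The first claim is \cite[Theorem 4.2]{SXZ}. The second gives the three alternatives of \cite[Theorem 4.1]{SXZ}, since the solution set of $(I_n-K)v=D$ is a translate of $\ker(I_n-K)$ if $D\in\operatorname{Im}(I_n-K)$ and is empty otherwise. The third shows that the two singular alternatives do not occur. The uniqueness results \cite[Theorems 4.3 and 4.4]{SXZ} are special cases of Theorem~\ref{thm:main}.
\end{remark}

\subsection{The marginal case}

Let $\Psi=1$. Then $u_i-\theta_i\hat u_i=\frac{n}{n-1}(u_i-\bar u)$, so by Lemma~\ref{lem:trans} a profile is an equilibrium if and only if
\begin{equation}\label{umarg}
u_i=\bar u-\frac{n-1}{n}\phi_i,\qquad i=1,\dots,n.
\end{equation}
By Theorem~\ref{thm:main}, this system can be solved exactly when \eqref{balance} holds. That answers the question left open in \cite[Section 4.2]{SXZ}. We now evaluate \eqref{balance} in the two settings treated there.

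\begin{assmp}\label{as:common}
All agents have the same Sharpe ratio $\rho$.
\end{assmp}

\begin{assmp}\label{as:det}
The processes $r,\rho_1,\dots,\rho_n$ are deterministic, and $\int_0^T\rho_k^2\dd t>0$ for at least one $k$.
\end{assmp}

\begin{thm}\label{thm:common}
Let $\Psi=1$ and let Assumption~\ref{as:common} hold. An equilibrium exists if and only if
\begin{equation}\label{logH}
\int_0^T\big(r+\tfrac12\rho^2\big)\dd t+\int_0^T\rho\dd W\quad\text{is a.s.\ constant.}
\end{equation}
In that case the equilibria are the profiles given by $\sigma_i\pi_i^*=\chi-\frac{n-1}{n}f_i$, with $\chi\in\LF$ arbitrary.
\end{thm}

\begin{proof}
All the $\xi_i$ coincide, so \eqref{balance} says that $H_1(T)$ is constant, which is \eqref{logH}. Since $R=0$, the solution of \eqref{aux} is zero and $\phi=f$ for every profile. If an equilibrium exists, summing \eqref{umarg} gives $\sum_if_i=0$. The solutions of \eqref{umarg} are then exactly $u_i=\chi-\frac{n-1}{n}f_i$ with $\chi\in\LF$.
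\end{proof}

\begin{thm}\label{thm:det}
Let $\Psi=1$ and let Assumption~\ref{as:det} hold. Then \eqref{balance} fails, and there is no equilibrium.
\end{thm}

\begin{proof}
For deterministic $\varphi\in L^2(0,T)$, put $\mathcal{E}(\varphi)\triangleq\exp(\int_0^T\varphi\dd W-\frac12\int_0^T\varphi^2\dd t)$. These lognormal variables have mean one and satisfy $\E[\mathcal{E}(\varphi)\mathcal{E}(\psi)]=\exp(\int_0^T\varphi\psi\dd t)$. Under Assumption~\ref{as:det}, $\xi_i=\mathcal{E}(-\rho_i)$. If \eqref{balance} held, multiplying it by $\frac12(\mathcal{E}(\rho_k)+\mathcal{E}(-\rho_k))$ and taking expectations would give
\[
\sum_{i=1}^n\frac1{\gamma_i}\Big[\cosh\Big(\int_0^T\rho_i\rho_k\dd t\Big)-1\Big]=0 .
\]
This is impossible, because every term is nonnegative and the term $i=k$ is positive.
\end{proof}

\begin{remark}
Theorem~\ref{thm:common} contains \cite[Theorem 4.5]{SXZ}. For deterministic coefficients, \cite[Theorem 4.6]{SXZ} gives infinitely many equilibria if a certain integral identity holds, and none otherwise. Appendix~\ref{app} shows that this identity is equivalent to \eqref{balance}. Theorem~\ref{thm:det} thus proves that result and shows that its first alternative is empty. Together with Theorem~\ref{thm:main}, it also gives \cite[Theorem 5.1]{SXZ}, where both assumptions are imposed.
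\end{remark}

\section{Examples}\label{sec:ex}

The first example gives the equilibrium strategies in closed form when the Sharpe ratios are deterministic but may differ.

\begin{example}
Let Assumption~\ref{as:det} hold, and put $L_j(t)\triangleq\exp(-\int_0^t\rho_j\dd W-\frac12\int_0^t\rho_j^2\dd s)$, so that $\xi_j=L_j(T)$. It\^o's formula verifies that the solutions of \eqref{price} satisfy
\begin{equation}\label{explicit}
V_i^1=0,\qquad Y_i^{\xi_j}(t)=e^{\int_t^T(\rho_i\rho_j-r)\dd s}L_j(t),\qquad V_i^{\xi_j}=-\rho_jY_i^{\xi_j}.
\end{equation}
If $\Psi<1$, replicating \eqref{Xusual} term by term gives the unique equilibrium:
\[
\pi_i^*(t)=\frac1{\sigma_i(t)}\sum_{j=1}^n\frac{N_{ij}}{\gamma_j}\,\rho_j(t)\,e^{\int_t^T(\rho_i\rho_j-r)\dd s}L_j(t).
\]
\end{example}

The second example shows that infinitely many equilibria can occur even when the interest rate is constant and no $\xi_i$ is constant.

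\begin{example}
Take $n=2$, $\theta_1=\theta_2=1$, $\gamma_1=\gamma_2$, and $r=\sigma_1=\sigma_2=1$. For $i=1,2$, set
\[
L_i(t)\triangleq1+\frac{(-1)^i}{2}e^{(t-T)/2}\sin W(t),\qquad
\rho_i(t)\triangleq-\frac{(-1)^i\,e^{(t-T)/2}\cos W(t)}{2L_i(t)} .
\]
Since $L_i\ge\frac12$, we have $|\rho_i|\le1$, so $\mu_i=1+\rho_i$ is bounded and nonnegative. It\^o's formula gives $\mathrm{d}L_i=-\rho_iL_i\dd W$ with $L_i(0)=1$. Hence $H_i(t)=e^{-t}L_i(t)$ and $\xi_i=1+\frac{(-1)^i}{2}\sin W(T)$. As $\xi_1+\xi_2=2$, condition \eqref{balance} holds and there are infinitely many equilibria.
\end{example}

\section{Conclusion}\label{sec:concl}

In terms of centered terminal wealths, the game of Section~\ref{sec:model} reduces to the single equation \eqref{elim2}. Table~\ref{tab} lists the resulting number of equilibria. The entries for general coefficients replace those marked ``Discussion'' and ``Open'' in the table of \cite[Section 6]{SXZ}. That paper also proves a short-horizon result for general nonlinear BSDEs whose driver depends on the initial value \cite[Lemma A.1]{SXZ}. The classification does not need this result, and we have not revisited it.

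\begin{table}[H]
\centering
\caption{Number of Nash equilibria}\label{tab}
\medskip
\begin{tabular}{l|c|c|c}
\hline
 & General coefficients & Assumption \ref{as:common} & Assumption \ref{as:det}\\
\hline
$\Psi<1$ & $1$ & $1$ & $1$\\
\hline
$\Psi=1$ & $\infty$ if \eqref{balance} holds, else $0$ & $\infty$ if \eqref{logH} holds, else $0$ & $0$\\
\hline
\end{tabular}
\end{table}

\appendix
\section{Comparison with the Formulas of Shao, Xu, and Zhang}\label{app}

This appendix identifies our notation with that of \cite{SXZ}. None of the proofs above depends on it.

\paragraph{The processes $c_i$ and $f_i$.}
The formulas of \cite{SXZ} are written in terms of
\[
(\check h_i,\check\eta_i)=-(Y_i^1,V_i^1),\qquad Y_i^*=-\frac{H_i}{\gamma_im_i},\qquad p_i(t)=\frac{H_i(t)^2}{\E[H_i(T)^2\mid\mathcal{F}_t]},
\]
and the $\mathrm{d}W$-coefficient $\Lambda_i$ of $p_i$; see equations (3.3) and (3.11) and the start of Section 4 there. Thus $\check h_i(0)=-m_i$ and $p_i(0)\check h_i(0)^2=1/\E[\xi_i^2]$. Since $H_iY_i^{\xi_i}$ is a martingale with terminal value $H_i(T)^2/m_i$, we have $Y_i^{\xi_i}=H_i/(m_ip_i)$. This identity and its $\mathrm{d}W$-coefficients give
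\begin{equation}\label{dict}
\frac{Y_i^{\xi_i}}{\gamma_i}=-\frac{Y_i^*}{p_i},\qquad
\frac{V_i^{\xi_i}}{\gamma_i}=\Big(\frac{\Lambda_i}{p_i}+\rho_i\Big)\frac{Y_i^*}{p_i}.
\end{equation}
So \eqref{cf} becomes
\[
c_i=-\frac{\check\eta_i}{\check h_i(0)},\qquad
f_i=\Big(-\frac{z_i}{\check h_i(0)}+\frac1{\gamma_ip_i(0)\check h_i(0)^2}\Big)\check\eta_i+\Big(\frac{\Lambda_i}{p_i}+\rho_i\Big)\frac{Y_i^*}{p_i},
\]
which are the definitions in \cite[Section 4]{SXZ}.

\paragraph{The feedback form.}
At a best response, the process $Y_i^\zeta$ in \eqref{YV} vanishes. By \eqref{dict}, this means that $Y_i^*/p_i=Z_i+\tilde h_i+b_i\check h_i$. Hence \eqref{phi} can be written as
\[
\sigma_i\pi_i=\theta_i\hat u_i-\tilde\eta_i-b_i\check\eta_i-\Big(\frac{\Lambda_i}{p_i}+\rho_i\Big)\big(Z_i+\tilde h_i+b_i\check h_i\big),
\]
which is the feedback law (3.14) of \cite{SXZ}.

\paragraph{The coefficients of the BSDE.}
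Our equations \eqref{aux} and $u=-N\phi$ are (3.10) and (4.5) of \cite{SXZ}, and BSDE (4.6) there is obtained by the same substitution as \eqref{bsde}. The entries of $RN$, denoted there by $\theta_iM_{ij}$, are
\[
(RN)_{ij}=\frac{\theta_i}{n-1+\theta_j}\Big[(\rho_j-\rho_i)+\frac1{1-\Psi}\sum_{k=1}^na_k(\rho_k-\rho_i)\Big].
\]
In the printed formula for $M_{ij}$, the term $\rho_j-\rho_i$ carries an extra factor $-(n-1)$, which the substitution does not produce. Theorem~\ref{thm:bsde} refers to the coefficients above. Its second claim uses only that $A,B$ are bounded and $C,F\in\LF$, so it also yields \cite[Theorem 4.1]{SXZ} for the printed coefficients.

\paragraph{The criterion for deterministic coefficients.}
Let Assumption~\ref{as:det} hold, and put $q(t)\triangleq e^{-\int_0^tr\dd s}$ and $y_j\triangleq Y_j^*/p_j=-Y_j^{\xi_j}/\gamma_j$. The identity in \cite[Theorem 4.6]{SXZ} says that
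\[
\Theta\triangleq\int_0^Tq(\bar\rho\hat\eta'+G)\dd t+\int_0^Tq\hat\eta'\dd W
\]
equals its mean, where
\[
\hat\eta'\triangleq\sum_j\rho_jy_j,\qquad
G\triangleq\sum_i\sum_{j\ne i}\frac{\rho_j-\rho_i}{n}\rho_jy_j=\sum_j(\rho_j-\bar\rho)\rho_jy_j .
\]
Thus $\bar\rho\hat\eta'+G=\sum_j\rho_j^2y_j$. By \eqref{explicit}, $\mathrm{d}(qy_j)=-q\rho_jy_j(\rho_j\dd t+\mathrm{d}W)$ and $y_j(T)=-\xi_j/\gamma_j$. Integrating and summing over $j$ gives
\[
\Theta=\sum_jy_j(0)+q(T)\sum_j\frac{\xi_j}{\gamma_j}.
\]
Since $q(T)$ is a positive constant, $\Theta$ is a.s.\ constant if and only if \eqref{balance} holds.

\begin{thebibliography}{99}

\bibitem{BG} N.~B\"auerle and T.~G\"oll, \emph{Nash equilibria for relative investors via no-arbitrage arguments}, Math. Methods Oper. Res., 97 (2023), pp.~1--23; arXiv:2111.02310.

\bibitem{BJPZ} T.~R. Bielecki, H.~Jin, S.~R. Pliska, and X.~Y. Zhou, \emph{Continuous-time mean-variance portfolio selection with bankruptcy prohibition}, Math. Finance, 15 (2005), pp.~213--244.

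\bibitem{CH} J.~C. Cox and C.-F. Huang, \emph{Optimal consumption and portfolio policies when asset prices follow a diffusion process}, J. Econom. Theory, 49 (1989), pp.~33--83.

\bibitem{ET} G.-E. Espinosa and N.~Touzi, \emph{Optimal investment under relative performance concerns}, Math. Finance, 25 (2015), pp.~221--257.

\bibitem{KLS} I.~Karatzas, J.~P. Lehoczky, and S.~E. Shreve, \emph{Optimal portfolio and consumption decisions for a ``small investor'' on a finite horizon}, SIAM J. Control Optim., 25 (1987), pp.~1557--1586.

\bibitem{LZ} D.~Lacker and T.~Zariphopoulou, \emph{Mean field and $n$-agent games for optimal investment under relative performance criteria}, Math. Finance, 29 (2019), pp.~1003--1038.

\bibitem{LimZ} A.~E.~B. Lim and X.~Y. Zhou, \emph{Mean-variance portfolio selection with random parameters in a complete market}, Math. Oper. Res., 27 (2002), pp.~101--120.

\bibitem{M} H.~Markowitz, \emph{Portfolio selection}, J. Finance, 7 (1952), pp.~77--91.

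\bibitem{PP} E.~Pardoux and S.~Peng, \emph{Adapted solution of a backward stochastic differential equation}, Systems Control Lett., 14 (1990), pp.~55--61.

\bibitem{P} S.~R. Pliska, \emph{A stochastic calculus model of continuous trading: optimal portfolios}, Math. Oper. Res., 11 (1986), pp.~371--382.

\bibitem{SXZ} G.~Shao, Z.~Q. Xu, and Q.~Zhang, \emph{Competitive optimal portfolio selection under mean-variance criterion}, arXiv:2511.05270, 2025.

\bibitem{WXZ} G.~Wang, Z.~Q. Xu, and P.~Zhang, \emph{Competitive optimal portfolio selection in a non-Markovian financial market: A backward stochastic differential equation study}, arXiv:2408.02286, 2024.

\bibitem{ZL} X.~Y. Zhou and D.~Li, \emph{Continuous-time mean-variance portfolio selection: A stochastic LQ framework}, Appl. Math. Optim., 42 (2000), pp.~19--33.

\end{thebibliography}
\end{document}
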